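# Two-point deterministic equivalence from a geometric series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two-point deterministic equivalence of Atanasov, Bordelon, Zavatone-Veth, Paquette and Pehlevan. Expanding each resolvent around its own deterministic equivalent reduces the two-point function to a scalar geometric series. The proof covers general orthogonally invariant noise, complex ridges, and test matrices of any rank. It uses no diagrams, Weingarten calculus, cumulant expansions or concentration inequalities, and it does not assume the one-point equivalence.

## 1. Introduction

Learning curves of high-dimensional linear models can be written in terms of random matrix resolvents. At finite training time the test error involves two of them, at different ridges:

$$(\lambda+AB)^{-1}M(\lambda'+BA)^{-1}.\tag{1.1}$$

Here $A$ and $M$ are deterministic and $B$ is isotropic noise. Atanasov et al. [1] found a deterministic equivalent for (1.1) and used it to unify several analyses of stochastic gradient descent. They expand formally in $1/\lambda$ and $1/\lambda'$, keep the planar diagrams of the orthogonal average, group these into free cumulants, and solve a self-consistent equation.

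An additive analogue was obtained earlier by Neu and Speicher [2, Theorem 3], also by resumming free cumulants. For sample covariance matrices, equal ridges were treated in [3, 4]. Unequal ridges have been treated by local laws and cumulant expansions [5, 6] and, when $M$ is the population covariance, by leave-one-out estimates [7]. The works [5–7] give error rates and allow non-Gaussian samples, which we do not attempt. They do not address general isotropic $B$.

In this note we prove the general formula of [1] by changing the expansion so that every factor has vanishing trace. The device is the scattering expansion of the coherent potential approximation [8, 9]. In free probability it appears as Haagerup's factorization of a resolvent through centered variables [10, 11]. Our contribution is to show that it yields a complete proof for (1.1), in which one integration by parts is the only probabilistic computation.

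The note is organized as follows.

- Section 2 fixes the assumptions and defines the renormalized ridge.
- Section 3 shows that alternating products of centered matrices are negligible.
- Section 4 sums the geometric series, extends the result to all ridges, and specializes to Wishart noise.
- Section 5 applies the result to gradient flow in linear regression.
- Section 6 explains the relation to the coherent potential approximation.

## 2. Setup

Matrices are $N\times N$, $\operatorname{tr}=\frac1N\operatorname{Tr}$, and scalars stand for multiples of the identity. *Bounded* means bounded in spectral norm by a deterministic constant independent of $N$. We fix $L>0$ and assume the following.

1. $A\neq0$ is deterministic and real symmetric, with $0\preceq A\preceq L$. The matrix $M$ is deterministic and bounded.
2. $B\succeq0$ is real symmetric, $OBO^\top$ has the law of $B$ for every orthogonal $O$, and $\mathbb P(\|B\|\le L)\to1$.
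3. For a deterministic probability measure $\mu\ne\delta_0$ on $[0,L]$, which may depend on $N$, we have $\operatorname{tr}B^k-\int s^k\,d\mu\to0$ in probability for every $k$.

Replacing $B$ by $B\,\mathbf 1_{\|B\|\le L}$ preserves these assumptions and all limits in probability, so we take $\|B\|\le L$. By polynomial approximation, assumption 3 extends from powers to any uniformly bounded, uniformly Lipschitz sequence of functions. The ridges range over

$$\Omega=\mathbb C\setminus[-L^2,0].$$

A prime on a quantity means that it is evaluated at $\lambda'$.

### 2.1 Deterministic Equivalence

For bounded random matrices, we write $Y\simeq Z$ if $u^\top(Y-Z)v\to0$ in probability for all sequences of deterministic real unit vectors $u,v$. Equivalently, $\sup_{u,v}\mathbb E|u^\top(Y-Z)v|\to0$. This relation is preserved by sums, by multiplication with bounded deterministic matrices, and by series that converge uniformly in norm.

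The singular value decomposition of a deterministic test matrix $\Theta$ gives

$$\mathbb E\,\big|\operatorname{Tr}[\Theta(Y-Z)]\big|=o(\|\Theta\|_1),\tag{2.1}$$

where $\|\cdot\|_1$ is the trace norm. In particular, $\operatorname{tr}[\Theta(Y-Z)]\to0$ for bounded $\Theta$.

In [1], equivalence is phrased as $\operatorname{tr}[\Theta Y]/\operatorname{tr}[\Theta Z]\to1$. This follows from (2.1), for $\Theta$ of any rank, whenever $|\operatorname{Tr}[\Theta Z]|/\|\Theta\|_1$ stays away from zero. Some such condition is needed, since the denominator can vanish.

### 2.2 $R$- and $S$-transforms

The $R$-transform of $\mu$ is defined by

$$\int\frac{s-R(g)}{1-g\,(s-R(g))}\,d\mu(s)=0.\tag{2.2}$$

This is a rearrangement of the usual equation $\int(R(g)+1/g-s)^{-1}d\mu=g$. For $|g|\le1/(20L)$, the map

$$R\mapsto\int s\,d\mu+\int\frac{g(s-R)^2}{1-g(s-R)}\,d\mu$$

is a contraction of the disc $|R|\le2L$. Its fixed point solves (2.2) and is holomorphic in $g$. Writing $R(g)=\sum_{n\ge1}\kappa^{(n)}g^{n-1}$, the **mixed $R$-transform** of [1] is a divided difference:

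$$R[g,g']=\sum_{j,k\ge1}\kappa^{(j+k)}g^{j-1}g'^{\,k-1}=\frac{R(g)-R(g')}{g-g'}.$$

Let $\Lambda$ be a large constant depending only on $L$. For $|\lambda|>\Lambda$, define $g$, $\sigma$ and $Q$ by

$$g=-\operatorname{tr}[AQ],\qquad Q=(\lambda+\sigma A)^{-1},\qquad\sigma=R(g).\tag{2.3}$$

On the disc $|g|\le1/(40L)$, the map $g\mapsto-\operatorname{tr}[A(\lambda+R(g)A)^{-1}]$ is $O(|\lambda|^{-1})$ and has derivative $O(|\lambda|^{-2})$. Hence (2.3) has a unique solution there, holomorphic in $\lambda$. For other $\lambda\in\Omega$ these quantities are defined by analytic continuation. Section 4.3 shows that the continuation exists and that $\sigma$ never vanishes.

The notation of [1] is recovered by setting

$$S=1/\sigma,\qquad\kappa=\lambda S,\qquad G=(\kappa+A)^{-1},\qquad \mathrm{df}_1=\operatorname{tr}[AG],\qquad\mathrm{df}_2=\operatorname{tr}[A^2GG'].$$

Then $Q=SG$ and $g=-S\,\mathrm{df}_1$. Appendix B checks that $S$ is the $S$-transform of $\mu$ at $\mathrm{df}_1$. The list of shorthands in [1] sets $g=\operatorname{tr}G$, but the derivation there uses the value satisfying $R(g)=1/S$, as we do.

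## 3. Alternating Words

Call a bounded matrix **centered** if its normalized trace tends to zero in probability. A **word** of length $n\ge1$ is a product of centered matrices

$$w=b_1a_1b_2\cdots a_{n-1}b_n,$$

where the $a_k$ are deterministic and the joint law of the $b_k$ is invariant under simultaneous orthogonal conjugation. Entries may be complex. We claim that

$$\boxed{w\simeq0\quad\text{for every word }w.}\tag{3.1}$$

This is asymptotic freeness [12] tested on vectors; see [13] for a unitary version. We prove it directly by differentiating along rotations, as in [14], inside a second moment, as in [15].

*Proof.* We use induction on $n$. First, every nonempty prefix of $w$ is centered. A proper prefix is a shorter word, possibly followed by some $a_k$, so the induction hypothesis applies. The word $w$ itself is centered by assumption if $n=1$. If $n\ge2$, put $\zeta=\operatorname{tr}[b_nb_1]$. Then

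$$\operatorname{tr}w=\operatorname{tr}\big[(b_nb_1-\zeta)\,a_1b_2\cdots a_{n-1}\big]+\zeta\operatorname{tr}\big[a_1b_2\cdots a_{n-1}\big].$$

Each trace is that of a shorter word times bounded deterministic matrices, except that the last is $\operatorname{tr}a_1$ when $n=2$. Both therefore tend to zero.

Now let $f=u^\top wv$. For a real antisymmetric $J$, let $\partial_J$ be the derivative at $\epsilon=0$ under $b_k\mapsto e^{\epsilon J}b_ke^{-\epsilon J}$. Since $\partial_Jb_k=Jb_k-b_kJ$,

$$\partial_Jw=\sum_{w=w_-w_+}\pm\,w_-Jw_+.$$

The sum runs over the $2n$ ways to cut $w$ into a prefix and a suffix, and the empty prefix has sign $+$. Invariance of the law gives

$$\mathbb E\big[\bar f\,\partial_Jw+w\,\partial_J\bar f\big]=0.$$

Take $J=J_i=e_iu^\top-ue_i^\top$, multiply by $e_i^\top$ on the left and $v$ on the right, and sum over $i$. In the first term,

$$\sum_ie_i^\top w_-J_iw_+v=N\operatorname{tr}[w_-]\,u^\top w_+v-u^\top w_-^\top w_+v.$$

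The second term is $O(1)$, because $\partial_J\bar f=\sum\pm\,u^\top\bar w_-J\bar w_+v$ is linear in $J$ and $\sum_i(e_i^\top wv)J_i=wvu^\top-u(wv)^\top$ is bounded. Dividing by $N$, we obtain

$$\sum_{w=w_-w_+}\pm\,\mathbb E\big[\bar f\,\operatorname{tr}[w_-]\,u^\top w_+v\big]=O(1/N).$$

The empty prefix contributes $\mathbb E|f|^2$. Every other term tends to zero because its prefix is centered. Hence $\mathbb E|f|^2\to0$. ∎

## 4. Two-Point Deterministic Equivalence

We take $|\lambda|,|\lambda'|>\Lambda$ until Section 4.3.

### 4.1 One Resolvent

Set

$$V=B-\sigma,\qquad b=V(1-gV)^{-1},\qquad a=-QA-g.$$

Equation (2.2) says that $b$ is centered, and (2.3) says that $a$ is centered. We have $\|b\|\le4L$ and $\|a\|=O(1/|\lambda|)$, so we may assume $\|a\|\le1/(8L)$. The proof rests on the factorization

$$1+QAV=1-gV-aV=(1-ab)(1-gV).$$

It shows that

$$t\equiv V(1+QAV)^{-1}=b(1-ab)^{-1}=\sum_{j\ge0}t_j,\qquad t_j=b(ab)^j.$$

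Each $t_j$ is symmetric. Inverting $\lambda+AB=Q^{-1}(1+QAV)$, and then transposing, gives the exact identities

$$(\lambda+AB)^{-1}=Q-QA\,t\,Q,\qquad(\lambda'+BA)^{-1}=Q'-Q'\,t'AQ'.\tag{4.1}$$

Every $t_j$ is a word, so $t\simeq0$. This already proves the one-point equivalence $(\lambda+AB)^{-1}\simeq Q$.

### 4.2 Two Resolvents

Write $b=\beta(B)$, where $\beta(s)=(s-\sigma)/(1-g(s-\sigma))$, and put

$$x=\operatorname{tr}[aa'],\qquad y=\int\beta\beta'\,d\mu.$$

The bounds above give $|xy|\le1/4$. For any bounded deterministic $K$, the matrices $K-\operatorname{tr}K$ and $bb'-y$ are centered. Two applications of (3.1) give

$$t_jKt_k'\;\simeq\;\operatorname{tr}[K]\,(ba)^j\,bb'\,(a'b')^k\;\simeq\;y\operatorname{tr}[K]\,(ba)^j(a'b')^k.$$

The last product is the identity if $j=k=0$. If exactly one of $j,k$ is zero, it is a word times a deterministic matrix and is negligible. Otherwise it equals $t_{j-1}(aa')t'_{k-1}$, and we repeat the step with $K=aa'$. Thus $t_jKt_k'\simeq\delta_{jk}\,y\,(xy)^j\operatorname{tr}K$. Summing over $j$ and $k$,

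$$tKt'\simeq c\operatorname{tr}K,\qquad c=\frac{y}{1-xy}.\tag{4.2}$$

Insert (4.1) into (1.1). The cross terms are negligible because $t\simeq t'\simeq0$, and (4.2) handles the remaining term:

$$(\lambda+AB)^{-1}M(\lambda'+BA)^{-1}\simeq\Phi_M\equiv QMQ'+c\operatorname{tr}[QMQ']\,QA^2Q'.\tag{4.3}$$

To identify $c$, let $r=R[g,g']$ and $z=\operatorname{tr}[A^2QQ']=x+gg'$. Putting $\beta-\beta'$ over a common denominator gives

$$\beta-\beta'=(g-g')\beta\beta'-(\sigma-\sigma')(1+g\beta)(1+g'\beta').$$

Integrating against $\mu$ and using (2.2) gives $y=r(1+gg'y)$. This extends to $g=g'$ by continuity. Hence $y(1-rz)=r(1-xy)$, that is,

$$c\,(1-rz)=r.\tag{4.4}$$

The factor $1-rz$ cannot vanish, since (4.4) would then force $r=0$ and so $1-rz=1$. Therefore $c=r/(1-rz)$, which is the formula of [1] for large ridges.

### 4.3 Continuation to All Ridges

We use Vitali's theorem: if a locally bounded sequence of holomorphic functions on a connected open subset of $\mathbb C^k$ converges on a nonempty open subset, then it converges everywhere to a holomorphic limit.

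The matrix $H=A^{1/2}BA^{1/2}$ has spectrum in $[0,L^2]$, and

$$(\lambda+AB)^{-1}=\lambda^{-1}\big(1-A^{1/2}(\lambda+H)^{-1}A^{1/2}B\big).$$

So on compact subsets of $\Omega$, the resolvents obey bounds that depend only on $L$ and the subset.

**The deterministic side extends.** Freeze $N,A,M,\mu$. Let $A_m$ and $M_m$ be direct sums of $m$ copies of $A$ and $M$. Let $B_m$ be a Haar rotation of a diagonal matrix with $mN$ independent entries drawn from $\mu$. As $m\to\infty$, this sequence satisfies our assumptions, with the same scalars $g,\sigma,c$ for every $m$.

For large ridges, the expected top-left $N\times N$ blocks of its one- and two-point resolvents therefore converge to $Q$ and $\Phi_M$. By Vitali's theorem, $Q$ and $\Phi_M$ extend holomorphically to $\Omega$ and $\Omega^2$. They inherit the resolvent bounds, which do not depend on $N$.

**The equivalence extends.** Now let $N\to\infty$. Let $\Delta(\lambda,\lambda')$ be the difference of the two sides of (4.3), tested on $u$ and $v$. Fix a point of $\Omega^2$, and choose a random phase $\xi$ with $\xi\Delta=|\Delta|$ at that point. The functions $\mathbb E[\xi\Delta]$ are holomorphic, locally bounded, and tend to zero for large ridges. By Vitali's theorem, $\mathbb E|\Delta|\to0$ at the chosen point. The same argument extends the one-point equivalence.

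**The formula keeps its form.** Freeze $N$ again. The functions $-g=\operatorname{tr}[AQ]$ and $d\equiv1-\lambda\operatorname{tr}Q$ are holomorphic on $\Omega$, and $d=-g\sigma$ for large $\lambda$. With $H_m=A_m^{1/2}B_mA_m^{1/2}$,

$$-g=\lim_m\mathbb E\operatorname{tr}[A_m(\lambda+H_m)^{-1}],\qquad d=\lim_m\mathbb E\operatorname{tr}[H_m(\lambda+H_m)^{-1}].\tag{4.5}$$

By weak compactness, each has the form $\int(\lambda+s)^{-1}d\rho(s)$ for a positive measure $\rho$ on $[0,L^2]$. Letting $\lambda\to\infty$ shows that the masses are $\operatorname{tr}A>0$ and $\operatorname{tr}A\int s\,d\mu>0$. Such a function has no zeros in $\Omega$: its imaginary part is nonzero off the real axis, and its integrand has one sign on it.

Thus $\sigma=-d/g$ is holomorphic and nonzero on $\Omega$, and the identity $(\lambda+\sigma A)Q=1$ persists. This recovers the known analyticity of $\kappa$ [16].

Finally, $\Phi_M$ is linear in $M$, so we may substitute the holomorphic matrix $M=Q^{-1}Q'^{-1}$. Then $c=\operatorname{tr}[Q^{-1}(\Phi_M-1)Q'^{-1}]/\operatorname{tr}A^2$ is holomorphic on $\Omega^2$. By the identity theorem, the expression for $\Phi_M$ in (4.3) holds throughout $\Omega^2$. So does (4.4), with the meromorphic function $r=(\sigma-\sigma')/(g-g')$.

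### 4.4 The Result

Substituting $Q=SG$ and $z=SS'\mathrm{df}_2$ completes the proof of the following statement.

**Theorem.** *Under assumptions 1–3, for all $\lambda,\lambda'\in\Omega$,*

$$\boxed{\begin{gathered}(\lambda+AB)^{-1}M(\lambda'+BA)^{-1}\simeq SS'\Big[GMG'+\Gamma\operatorname{tr}[GMG']\,GA^2G'\Big],\\[4pt]\Gamma=\frac{SS'R[g,g']}{1-SS'R[g,g']\,\mathrm{df}_2}.\end{gathered}}\tag{4.6}$$

*The denominator is nonzero wherever $R[g,g']$ is regular. Any singularities of $R[g,g']$ are removable in $\Gamma=SS'c$.*

Now let $B=X^\top X/P$, where $X\in\mathbb R^{P\times N}$ is standard Gaussian and $q=N/P$ stays in a compact subset of $(0,\infty)$. The assumptions hold by the Marchenko–Pastur theorem and the standard bound on $\|X\|$, and $R(g)=1/(1-qg)$ [17]. Hence $R[g,g']=q\sigma\sigma'$, which is regular everywhere, and $S=1/(1-q\,\mathrm{df}_1)$. We obtain

$$\boxed{(\lambda+AB)^{-1}M(\lambda'+BA)^{-1}\simeq SS'\left[GMG'+\frac{q\operatorname{tr}[GMG']}{1-q\,\mathrm{df}_2}\,GA^2G'\right].}\tag{4.7}$$

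The Gram matrix $XX^\top/P$ has $R(g)=q/(1-g)$. There $R[g,g']=\sigma\sigma'/q$, and $1/q$ replaces $q$ in (4.7).

Invariance of $B$ was used only to obtain (3.1). Suppose instead that $B$ is merely asymptotically free from a family of bounded deterministic matrices containing $A$ and $M$. Read $Y\simeq0$ as $\operatorname{tr}[\Theta Y]\to0$ for all $\Theta$ in the algebra that this family generates. Splitting $\Theta$ into a scalar and a centered part shows that (3.1) is then the definition of freeness. It applies to all the words above, since $Q$, $a$ and $b$ are uniformly convergent power series in $A$ or $B$. The same proof therefore gives (4.6) for these test matrices.

## 5. Application: Linear Regression

Let $\hat\Sigma=\Sigma^{1/2}B\Sigma^{1/2}$, with $B$ Wishart as above and $A=\Sigma$. Consider gradient flow from zero on a noiseless teacher $\bar w$ of bounded norm. Its error at time $\tau$, on test data of covariance $M$, is

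$$\mathcal F(\tau)=\bar w^\top e^{-\tau\hat\Sigma}Me^{-\tau\hat\Sigma}\bar w.$$

Write $e^{-\tau\hat\Sigma}=\frac1{2\pi i}\oint e^{\tau\lambda}(\lambda+\hat\Sigma)^{-1}d\lambda$, on a contour enclosing $[-L^2,0]$. Apply the symmetric ordering in (A.1) with the test matrix $\bar w\bar w^\top$. For fixed $\tau$, dominated convergence gives

$$\mathcal F(\tau)=\oint\!\!\oint\frac{d\lambda\,d\lambda'}{(2\pi i)^2}\,e^{\tau(\lambda+\lambda')}SS'\left[\bar w^\top GMG'\bar w+\frac{q\operatorname{tr}[\Sigma GMG']}{1-q\,\mathrm{df}_2}\,\bar w^\top G\Sigma G'\bar w\right]+o_{\mathbb P}(1).$$

This is the forcing term of [1], including covariate shift. It uses both complex ridges and rank-one test matrices.

## 6. Connection to the Coherent Potential Approximation

In the language of disordered media, $\sigma$ is the coherent potential and $b$ is the scattering matrix of a single impurity. Equation (2.2) is Soven's condition that this matrix vanish on average [8]. Velický [9] computed two-particle functions by an approximate decoupling of the scattering series, and (4.2) is the counterpart of his ladder sum.

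Neu and Speicher [2] solved a model with free disorder by cumulants and found that its solution obeys the coherent potential equations. Our proof runs in the opposite direction. It starts from those equations, and (3.1) shows that the decoupling is asymptotically exact. The sums over cumulants in [1, 2] never arise, because repeated scattering is already contained in $b$.

## 7. Conclusion

The two-point equivalence follows from the vanishing of centered words, one factorization, and a geometric series. Vitali's theorem then carries it from large ridges to all of $\Omega$. We have worked with bounded matrices and fixed ridges as $N\to\infty$. The accuracy of the formula in the dimension-free regime, conjectured in [1], is a separate question that we do not address.

## References

1. A. Atanasov, B. Bordelon, J. A. Zavatone-Veth, C. Paquette and C. Pehlevan, *Two-point deterministic equivalence for stochastic gradient dynamics in linear models*, arXiv:2502.05074.
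2. P. Neu and R. Speicher, *Rigorous mean field model for CPA: Anderson model with free random variables*, arXiv:cond-mat/9410064.
3. F. Bach, *High-dimensional analysis of double descent for linear regression with random projections*, SIAM J. Math. Data Sci. 6 (2024).
4. A. Atanasov, J. A. Zavatone-Veth and C. Pehlevan, *Risk and cross validation in ridge regression with correlated samples*, arXiv:2408.04607.
5. Z. Lin and G. Pan, *Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators*, arXiv:2404.18173.
6. *Eigenstate thermalization hypothesis for sample covariance matrices with general covariance*, arXiv:2612.09201.
7. T. Stark and N. Dörnemann, *Quantitative resolvent calculus for sample covariance matrices*, arXiv:2610.33087.
8. P. Soven, *Coherent-potential model of substitutional disordered alloys*, Phys. Rev. 156 (1967).
9. B. Velický, *Theory of electronic transport in disordered binary alloys: coherent-potential approximation*, Phys. Rev. 184 (1969).
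10. U. Haagerup, *On Voiculescu's R- and S-transforms for free non-commuting random variables*, Fields Inst. Commun. 12 (1997).
11. F. Lehner, *On the computation of spectra in free probability*, J. Funct. Anal. 183 (2001).
12. D. Voiculescu, *Limit laws for random matrices and free products*, Invent. Math. 104 (1991).
13. G. Cébron, A. Dahlqvist and F. Gabriel, *Freeness of type B and conditional freeness for random matrices*, arXiv:2205.01926.
14. L. Pastur and V. Vasilchuk, *On the law of addition of random matrices*, Commun. Math. Phys. 214 (2000).
15. Z. Bao, L. Erdős and K. Schnelli, *Convergence rate for spectral distribution of addition of random matrices*, Adv. Math. 319 (2017).
16. P. Biane, *Processes with free increments*, Math. Z. 227 (1998).
17. M. Potters and J.-P. Bouchaud, *A First Course in Random Matrix Theory*, Cambridge University Press (2020).

## Appendix A. The Other Two-Point Equivalences

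For $\theta\in\{0,\frac12,1\}$, let $\hat G=(\lambda+A^\theta BA^{1-\theta})^{-1}$. Define $\hat G'$ likewise from $\lambda'$ and $\theta'$. The Woodbury identity replaces (4.1) by

$$\hat G=Q-QA^\theta\,t\,A^{1-\theta}Q,$$

with the same $t$. Equation (4.2) and the continuation in Section 4.3 apply unchanged. They give $\hat G\simeq SG$ and

$$\hat GM\hat G'\simeq SS'\,[GMG'+E],\qquad E=\Gamma\operatorname{tr}\big[A^{1-\theta+\theta'}GMG'\big]\,GA^{1+\theta-\theta'}G'.\tag{A.1}$$

With $\hat T=1-\lambda\hat G$ and $T=AG=1-\kappa G$, linearity gives

$$\begin{aligned}\hat TM\hat T'&\simeq TMT'+\kappa\kappa'E,\\ \hat GM\hat T'&\simeq S\,GMT'-S\kappa'E,\\ \hat TM\hat G'&\simeq S'\,TMG'-\kappa S'E.\end{aligned}$$

For Wishart noise, these contain all the variants listed in Appendix A of [1].

## Appendix B. Agreement with the $S$-transform

In [1], the $S$-transform is defined by $S_B(d)=(1-d)/(d\nu)$, where $\nu$ solves

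$$\int\frac{s}{s+\nu}\,d\mu=d.\tag{B.1}$$

Let $\lambda>0$ and $d=\mathrm{df}_1$. By (4.5), $0<d<1$ and $S>0$. Hence $\nu\equiv(1-d)/(Sd)$ is positive and real analytic in $\lambda$. Since $g=-Sd$, we have $1-g(s-\sigma)=Sd\,(s+\nu)$. For large $\lambda$, equation (2.2) therefore reads

$$\int\frac{s}{s+\nu}\,d\mu=\frac{d}{1-d}\int\frac{\nu}{s+\nu}\,d\mu.$$

The two integrals sum to one, so this is (B.1). By analyticity, (B.1) holds for every $\lambda>0$. Thus $S=S_B(\mathrm{df}_1)$, and $\kappa$ solves the self-consistent equation $\kappa=\lambda S_B\big(\operatorname{tr}[A(A+\kappa)^{-1}]\big)$ of [1].
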